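# The point-to-point connection problem – short proofs for a fixed number of pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a directed network with $n$ nodes, $m$ arcs of positive cost and $p$ prematched source–destination pairs, the point-to-point connection problem asks for a cheapest set of arcs that connects every pair. We give a short, self-contained proof that it can be solved in $\mathcal O(n^{3p+1})$ time for every fixed $p\ge2$. The proof consists of one cut and one induction. It implies the bound $\mathcal O(n^{11})$ stated by Natu and Fang for three pairs and the bound $\mathcal O(n^{3p+2})$ that they conjectured in general. Our recurrence differs from theirs, which fails on a directed cycle for every $p\ge3$. We also give a direct proof of their bound $\mathcal O(mn+n^2\log n)$ for two pairs.

*Keywords:* Point-to-point connection problem; Directed Steiner network; Dynamic programming; Minimal solutions

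## 1. Introduction

Consider a directed network $G=(V,E)$ with $n$ nodes, $m$ arcs and positive arc costs, together with pairs of nodes $(s_1,t_1),\dots,(s_p,t_p)$. We seek a set $H\subseteq E$ of least total cost $c(H)$ that contains a path from $s_i$ to $t_i$ for each $i$. This is the point-to-point connection problem, also known as the directed Steiner network problem.

Li et al. [7] solved the case $p=2$ in $\mathcal O(n^5)$ time. Natu and Fang [9] state two main results: the bound $\mathcal O(mn+n^2\log n)$ for $p=2$ (their Theorem 3) and the bound $\mathcal O(n^{11})$ for $p=3$ (their Theorem 6). They conjecture $\mathcal O(n^{3p+2})$ for larger fixed $p$. Their arguments classify the ways in which the paths of a solution can share segments.

Two proofs of polynomial solvability for all fixed $p$ are known to us. Feldman and Ruhl [4] obtain the bound $\mathcal O(mn^{4p-2}+n^{4p-1}\log n)$ from a token game, by way of an analysis of the strongly connected case. Feldmann and Marx [5] show that an inclusion-minimal solution has cutwidth at most $7p$. They contract its strong components, cover each component by two arborescences, show that reversing part of one arborescence leaves an acyclic graph, and count arcs across a topological order. A separate dynamic program then finds optimal solutions of bounded treewidth, for a total time of $n^{\mathcal O(p)}$.

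The proof given here needs no shared segments, strong components, arborescences or width parameters. Its starting point is that an arc needed by only one pair determines a cut that every path of the solution crosses at most once. We split the solution along this cut and repeat. Pairs that have become redundant are no longer split, but their end nodes are remembered. Every piece then has at most $2p$ terminals, and the running time is $\mathcal O(n^{3p+1})$.

Several ingredients come from earlier work. The auxiliary network for $p=2$ and the idea of splitting each path at one node are from [9]. The recurrence is in the style of Dreyfus and Wagner [3]. The closest work is [5], which also uses the fact that suitable pieces of a minimal solution are minimal, and also computes over connection patterns on few nodes. The cut behind an unavoidable arc is a standard object (see, e.g., [1]). Lochet et al. [8] use recursive cuts of a different kind for disjoint shortest paths. Our contribution is the choice of the cut and the invariant that allows it to be repeated.

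Section 2 treats $p=2$. Section 3, which is independent of it, treats every fixed $p\geq 2$. Section 4 shows that the particular recurrence of [9] is incorrect for $p\ge3$. Thus we prove the time bounds of Theorem 6 and Conjecture 7 of [9], but necessarily with a different recurrence. Section 5 contains remarks.

Throughout, $G$ has no loops or parallel arcs, and operations on costs take constant time. Paths are directed and simple, and may consist of a single node. We write $P[u,v]$ for a subpath of $P$, and $C^*(u,v)$ for the distance from $u$ to $v$ in $G$. A set $H\subseteq V\times V$, viewed as a set of arcs, *connects* $(u,v)$ if it contains a path $u\rightsquigarrow v$. It connects a collection of pairs if it connects each of them. We denote by $V(H)$ the set of nodes occurring in its members.

## 2. The problem with $p=2$

### 2.1. The structure of a solution

Say that $H\subseteq E$ *serves* $\langle x,y\rangle$ if it connects $(x,t_1)$ and $(s_2,y)$. We want a cheapest set serving $\langle s_1,t_2\rangle$. The following lemma takes the place of the ladder property of [9].

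**Lemma 1.** *If $H$ serves $\langle x,y\rangle\ne\langle t_1,s_2\rangle$, then $H$ contains a path $R$ with at least one arc such that one of the following holds:*

(i) *$R$ is an arc $x\to x'$, and $H-R$ serves $\langle x',y\rangle$;*

(ii) *$R$ is an arc $y'\to y$, and $H-R$ serves $\langle x,y'\rangle$;*

(iii) *$R$ is a path $x\rightsquigarrow y$, and $H-R$ serves $\langle y,x\rangle$.*

**Proof.** Take paths $P:x\rightsquigarrow t_1$ and $Q:s_2\rightsquigarrow y$ in $H$. If $x=t_1$, the last arc of $Q$ gives (ii). Otherwise, let $e$ be the first arc of $P$. If $H-e$ connects $(s_2,y)$, then $e$ gives (i).

Assume, then, that $H-e$ does not connect $(s_2,y)$. Thus $Q$ uses $e$, and $x\ne y$. If $y$ is not on $P$, the last arc of $Q$ gives (ii). If $y$ is on $P$, put $R=P[x,y]$. The path $Q[s_2,x]$ contains no node $z\ne x$ of $R$, since otherwise $Q[s_2,z]$ followed by $P[z,y]$ would avoid $e$. Hence $Q[s_2,x]$ and $P[y,t_1]$ both lie in $H-R$, which gives (iii). □

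### 2.2. The shortest path algorithm

As in [9], form a network $\bar G$ on $V\times V$ with one type of arc for each case of Lemma 1. From $\langle x,y\rangle$ one may move

- to $\langle x',y\rangle$ by buying an arc $x\to x'$ of $G$;
- to $\langle x,y'\rangle$ by buying an arc $y'\to y$ of $G$;
- to $\langle y,x\rangle$ by buying a shortest path $x\rightsquigarrow y$ of $G$, if one exists.

The cost of a move is the cost of what it buys.

**Lemma 2.** *The least cost of a set serving $\langle x,y\rangle$ equals the distance from $\langle x,y\rangle$ to $\langle t_1,s_2\rangle$ in $\bar G$.*

**Proof.** The empty set serves $\langle t_1,s_2\rangle$. If a set serves the head of a move, then adding what the move buys gives a set serving its tail. So the arcs bought along any path from $\langle x,y\rangle$ to $\langle t_1,s_2\rangle$ serve $\langle x,y\rangle$.

Conversely, let $H$ serve $\langle x,y\rangle\neq\langle t_1,s_2\rangle$. Lemma 1 gives a move of cost at most $c(R)$ to a node served by $H-R$. By induction on $|H|$, the distance is at most $c(H)$. □

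**Theorem 3.** *For two pairs in a directed network with positive costs, an optimal connection can be found in $\mathcal O(mn+n^2\log n)$ time.*

**Proof.** Single-source shortest paths in a network with $N$ nodes, $M$ arcs and nonnegative costs can be found in $\mathcal O(M+N\log N)$ time [6]. Apply this $n$ times to $G$ to obtain $C^*$. Then apply it once to $\bar G$, which has $n^2$ nodes and at most $2mn+n^2$ arcs. By Lemma 2, the purchases along a shortest path from $\langle s_1,t_2\rangle$ to $\langle t_1,s_2\rangle$ form an optimal solution. No arc is bought twice, or this solution would cost less than the optimum, so listing the purchases takes $\mathcal O(m)$ time. □

## 3. The problem with fixed $p$

Fix $p\ge2$. Constants in this section may depend on $p$. Call $H\subseteq E$ *minimal* for a list of pairs if it connects them and no proper subset of it does. Since costs are positive, optimal solutions are minimal. If we choose one path for each pair inside a minimal set $H$, the union of these paths is all of $H$. In particular, an optimal solution has at most $pn$ arcs.

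### 3.1. The dynamic programming algorithm

A *state* is a set $D\subseteq V\times V$ with $|V(D)|\le2p$. Thus we limit the number of its nodes, and allow any set of pairs on them. A *split* of $D$ is a pair of states $(D^1,D^2)$ such that

$$D^1\cup D^2\ \text{ connects }\ D\qquad\text{and}\qquad |V(D\cup D^1\cup D^2)|\le3p .$$

The algorithm computes a value $\mathscr F(D,r)$ for each state $D$ and each $r=1,\dots,pn$.

1. *Boundary condition.* $\mathscr F(D,1)$ is the least cost of a set of at most one arc of $G$ that connects $D$, or $+\infty$ if there is no such set.
2. *Recurrence.* For $r\ge2$,
$$\mathscr F(D,r)=\min\{\mathscr F(D^1,r-1)+\mathscr F(D^2,r-1):(D^1,D^2)\text{ is a split of }D\}.$$
3. *Answer.* Return $\mathscr F(D^*,pn)$, where $D^*=\{(s_1,t_1),\dots,(s_p,t_p)\}$.

Since $(D,\emptyset)$ is a split of $D$ and $\mathscr F(\emptyset,r)=0$, the values do not increase with $r$.

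### 3.2. Decomposition and correctness

**Theorem 4** (Decomposition Theorem). *Let $H$, with $|H|\ge2$, be minimal for $(u_1,v_1),\dots,(u_k,v_k)$, but not for the first $k-1$ of these pairs. Then there are a partition of $H$ into nonempty parts $H^1,H^2$ and nodes $a_1,\dots,a_k$, not necessarily distinct, such that:*

(a) *$V(H^1)\cap V(H^2)\subseteq A$, where $A=\{a_1,\dots,a_k\}$;*

(b) *the two halves $(u_i,a_i)$ and $(a_i,v_i)$ of every pair can be assigned, one to each part, so that each part is minimal for its $k$ halves.*

**Proof.** By hypothesis, there is an arc $e\in H$ such that $H-e$ connects the first $k-1$ pairs but not the last. Choose paths $P_i:u_i\rightsquigarrow v_i$ in $H$, avoiding $e$ when $i<k$. Their union is $H$.

Let $X$ be the set of nodes reachable from $u_k$ in $H-e$. No arc of $H-e$ leaves $X$, so the paths $P_1,\dots,P_{k-1}$ never leave $X$ once they are in it. The path $P_k$ starts in $X$ and ends outside it. It therefore leaves through $e$, and it cannot return, since it would have to use $e$ again. Thus *each $P_i$ has at most one crossing arc*, that is, an arc with exactly one end in $X$.

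Take another arc $f\in H-e$. As $f$ does not leave $X$, its tail is outside $X$ or its head is in $X$.

In the first case, let $H^1$ consist of the arcs of $H$ with tail in $X$, and let $H^2=H-H^1$. Then $e\in H^1$ and $f\in H^2$. Let $a_i$ be the head of the crossing arc of $P_i$, or $v_i$ if there is none. The arcs of $P_i$ before $a_i$ lie in one part and those after $a_i$ in the other. Assign the halves accordingly. All noncrossing arcs at a node, and all arcs leaving it, belong to the same part. Hence a node common to both parts is the head of a crossing arc, which proves (a).

In the second case, sort the arcs by their heads, and let $a_i$ be the tail of the crossing arc of $P_i$, or $u_i$ if there is none. The same argument applies with heads and tails exchanged.

Each part now connects its $k$ halves. If a proper subset of one part did so, its union with the other part would be a proper subset of $H$ connecting all $k$ pairs. This proves (b). □

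**Lemma 5.** *Let $T$ be the set of nodes in a list of $p$ pairs, and let $H$ be minimal for the first $k$ of these pairs, for some $0\le k\le p$. If $H$ connects $D\subseteq T\times T$, then $\mathscr F(D,r)\le c(H)$ for all $r\ge\max\{1,|H|\}$.*

**Proof.** We use induction on $|H|$. If $|H|\le1$, then $\mathscr F(D,r)\le\mathscr F(D,1)\le c(H)$. Otherwise, take $k$ as small as possible. Then $k\ge1$ and Theorem 4 applies.

For $j=1,2$, form a new list of $p$ pairs: replace each of the first $k$ pairs by its half assigned to $H^j$, and *keep the other $p-k$ pairs unchanged*. Let $T^j$ be the set of nodes in this list, and let $D^j$ consist of all pairs in $T^j\times T^j$ that $H^j$ connects. By (b) and induction,
$$\mathscr F(D^1,r-1)+\mathscr F(D^2,r-1)\le c(H^1)+c(H^2)=c(H).$$

It remains to check that $(D^1,D^2)$ is a split of $D$. All nodes involved lie in $T\cup A$, which has at most $3p$ elements. Moreover,
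$$(T\cup A)\cap V(H^j)\subseteq T^j\qquad(j=1,2).\tag{1}$$
To see this for $j=1$, let $z\in(T\cup A)-T^1$. Since $A\subseteq T^1$, we have $z\notin A$, and $z$ is an end of a half assigned to $H^2$ whose other end is some $a_i\ne z$. So $z\in V(H^2)$, and (a) gives $z\notin V(H^1)$. The case $j=2$ is symmetric.

Now let $(u,v)\in D$. Divide a path $u\rightsquigarrow v$ in $H$ into maximal subpaths lying in a single part. By (a), the ends of these subpaths lie in $T\cup A$. By (1), the ends of a subpath in $H^j$ form a pair of $D^j$. Hence $D^1\cup D^2$ connects $(u,v)$. □

**Theorem 6.** *For every fixed $p\ge2$, the algorithm of Section 3.1 solves the point-to-point connection problem with $p$ pairs, on directed networks with positive costs, in $\mathcal O(n^{3p+1})$ time. For three pairs, the time is $\mathcal O(n^{10})$.*

**Proof.** With each finite value $\mathscr F(D,r)$, store a set of arcs of at most that cost which connects $D$. For $r=1$, the boundary condition supplies such a set. For $r\ge2$, take the union of the two sets stored for a best split. Thus the answer is at least the optimum, and it is $+\infty$ if there is no solution. If there is a solution, Lemma 5, applied to an optimal one with $k=p$ and $D=D^*$, shows that the answer is at most the optimum.

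To list all triples $(D,D^1,D^2)$ in the recurrence, choose a set of at most $3p$ nodes and then three relations on it. There are $\mathcal O(n^{3p})$ sets and a constant number of triples for each, and a triple is tested and evaluated in constant time. Forming one union for each of the $\mathcal O(n^{2p})$ states takes $\mathcal O(n^{2p+2})$ time, which is $\mathcal O(n^{3p})$. There are $pn$ values of $r$, and the bound follows. □

## 4. The conjecture of Natu and Fang

Theorem 6 gives the running time conjectured in [9]. However, Theorem 6 and Conjecture 7 of [9] also assert that a specific recurrence is correct, and that assertion is false. As we recall, Feldman and Ruhl [4] already gave a counterexample for $p=3$. We claim no novelty for the one below.

The recurrence of [9] assigns a value to a list of $p$ pairs $(u_i,v_i)$ and an index $\ell\ge1$. For $\ell=1$, the value is the least of $\sum_iC^*(u_i,v_i)$ and the numbers
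$$C^*(a,b)+\sum_{i\in Y}\bigl(C^*(u_i,a)+C^*(b,v_i)\bigr)+\sum_{i\notin Y}C^*(u_i,v_i),$$
where $a,b\in V$ and $Y\subseteq\{1,\dots,p\}$ has at least two elements. For $\ell\ge2$, it is the least of the value at $\ell-1$ and the sums of two values at indices $\ell-h$ and $h$, where $1\le h<\ell$. The two lists in such a sum arise by halving *every* pair at some node and giving one half to each list.

**Proposition 7.** *Let $p\ge3$, and let $G$ be the directed cycle $t_1\to s_1\to t_2\to s_2\to\cdots\to t_p\to s_p\to t_1$ with unit costs. The optimum is $2p$, but the recurrence of [9] gives a larger value at every index.*

**Proof.** The only path $P_i:s_i\rightsquigarrow t_i$ uses all arcs except $t_i\to s_i$. So the only solution is the whole cycle. Each finite value of the recurrence is the size of a multiset of arcs connecting the corresponding list. Suppose that the original list has value $2p$ at index $\ell$, with $\ell$ least.

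At index 1, an expression that routes some pair separately is at least $2(2p-1)$. An expression with $|Y|=p$ is at least $2(0+2+\dots+(2p-2))=2p(p-1)$. Both exceed $2p$. Hence $\ell\ge2$, and the value is a sum whose two multisets partition the cycle.

If one part were empty, each of its halves would have equal ends. The other list would then be the original one, contrary to the choice of $\ell$. So there are two nodes at which the cycle passes from one part to the other. Since $p\ge3$, both are interior nodes of some $P_i$. But the two halves of $(s_i,t_i)$ give a walk from $s_i$ to $t_i$ that changes parts at most once, and every walk from $s_i$ to $t_i$ begins with $P_i$. This is a contradiction. □

## 5. Remarks

1. The cycle in Proposition 7 is already minimal for its first two pairs. Lemma 5 therefore halves only those two, and the remaining connections may pass between the parts several times. This is why a state is an arbitrary relation on at most $2p$ nodes.

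2. The same induction shows that the underlying undirected graph of a minimal solution for $p$ pairs has treewidth at most $3p-1$. In the setting of Lemma 5, we claim a tree decomposition of $H$ with bags of size at most $3p$, one of which contains $T\cap V(H)$. For $|H|\le1$, one bag suffices. Otherwise, join the distinguished bags for $H^1$ and $H^2$ to the new bag $(T\cup A)\cap V(H)$. By (a) and (1), the result is a tree decomposition. The bound obtained in [5] is $7p$, although it holds there for the stronger parameter of cutwidth.

3. Under the Exponential Time Hypothesis, no algorithm runs in time $f(p)\,n^{o(p)}$ for a computable function $f$ [2]. We do not know whether the coefficient 3 in the exponent of Theorem 6 can be lowered.
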